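# The Polynomial-Time Restricted Isometry Threshold for Rank-One Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix $xx^\top$ is determined by any linear measurements whose rank-two restricted isometry constant $\delta$ is less than one. Polynomial-time recovery, however, has been guaranteed only for $\delta<1/\sqrt2\approx0.7071$. In this paper, we locate the computational threshold. It is the value $\delta_*$ of an explicit optimization problem on $4\times4$ matrices, and we prove that $0.7435<\delta_*<0.7446$. For every fixed $\delta<\delta_*$, a deterministic polynomial-time algorithm recovers $xx^\top$ to any precision and is stable under noise. For every $\delta>\delta_*$, recovery is at least as hard as solving a linear number of random quadratic equations with a planted solution. We support the hardness of that problem with a lower bound against polynomials of linear degree. The characterization extends to restricted isometry constants of every fixed order.

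## I. Introduction

Rank-one matrix sensing is the problem of recovering $xx^\top$, with $x\in\mathbb R^n$, from
$$y=\mathcal A(xx^\top)+z, \tag{1}$$
where $\mathcal A$ is a known linear map from symmetric matrices to $\mathbb R^m$ and $z$ is noise. It is a basic test case for nonconvex learning. The usual assumption is the restricted isometry property (RIP) [1]:
$$(1-\delta)\|M\|^2\le\|\mathcal A(M)\|^2\le(1+\delta)\|M\|^2\quad\text{whenever }\operatorname{rank}M\le2. \tag{2}$$
Without noise, any $\delta<1$ makes the solution unique.

Much work asks how small $\delta$ must be for a particular method to succeed. For the factorized least squares objective, $\delta<1/2$ is the sharp condition that excludes spurious local minima [2], [3]. Nuclear norm minimization succeeds when $\delta<1/\sqrt2$ [4]. RIP guarantees are also available for global minimizers of nonconvex programs, such as the nuclear-minus-Frobenius penalty [5] and the rank-restricted Lasso [6]. To our knowledge, $1/\sqrt2$ remains the best published constant for a polynomial-time method.

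These results leave open the limit for efficient algorithms as a class. In this paper, we identify a constant $\delta_*$ with three properties.

1. Below $\delta_*$, every instance can be solved in polynomial time (Theorem III.3).
2. Above $\delta_*$, this is impossible if planted quadratic equations are hard (Theorem IV.2).
3. It satisfies $29/39\le\delta_*<(7+4\sqrt2)/17$ (Propositions V.1 and V.2).

The first and third statements are unconditional, and raise the guarantee from $0.7071$ to $0.7435$. The second rests on an average-case assumption, for which we give evidence but no proof.

Our algorithm maintains a Gaussian guess $\mathcal N(u,\Sigma)$ for $x$. It searches for a guess under which $x$ looks typical to eleven linear and quadratic tests. The main observation is that if $u$ is still far from $x$ at that point, then averaging $\mathcal A$ over samples from the guess gives a simple quadratic form with nearly the same RIP constant. That form can in turn be realized by a random planted instance. Turning the failure of an algorithm into a hard instance is an idea familiar from Raghavendra's work on constraint satisfaction [7].

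Section II reviews the tools. Section III defines $\delta_*$ and gives the algorithm, Section IV proves the matching lower bound, and Section V evaluates $\delta_*$. Section VI lists the remaining questions.

**Notation:** $\mathbb S^n$ is the space of symmetric $n\times n$ matrices, with $n\ge2$. The Euclidean and Frobenius norms are $\|\cdot\|$, and the operator norm is $\|\cdot\|_{\rm op}$. We write $Q(p,q)=\frac12\mathcal A(pq^\top+qp^\top)$. By (2), $\|Q(p,q)\|\le\sqrt2\|p\|\|q\|$. Running times count real arithmetic operations, with symmetric eigendecomposition and exponentiation as polynomial-time primitives.

## II. Review

### A. Recovery under RIP

Cai and Zhang [4] obtain $1/\sqrt2$ by writing the tail of a null vector as a convex combination of low-rank matrices. Their constant is sharp for nuclear norm minimization as the rank grows.

That method has little room even at rank one. Following the construction of Davies and Gribonval [8], let $H=\operatorname{diag}(2,-1,-1)$, and let $\mathcal A$ be $\sqrt{12/7}$ times the projection onto $H^\perp$. Since $\langle M,H\rangle^2\le5\|M\|^2$ at rank two, (2) holds with $\delta=5/7\approx0.7143$. Yet $\operatorname{diag}(2,0,0)$ and $\operatorname{diag}(0,1,1)$ have the same measurements and the same nuclear norm.

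We also use the RIP of Gaussian maps [9]. Fix $r$ and $\zeta>0$, and take $m\ge c(r,\zeta)n$ independent standard Gaussian functionals, scaled by $m^{-1/2}$. With probability $1-e^{-\Omega(m)}$, they preserve the squared norm of every $n\times n$ matrix of rank at most $r$ within a factor $1\pm\zeta$.

### B. Matrix Multiplicative Weights

The following estimate is standard [10]. For $H\in\mathbb S^n$ and $\|h\|^2\le3$, put
$$\Sigma(H)=\frac{3\exp H}{1+\operatorname{tr}\exp H},\qquad \Phi(H)=3\log(1+\operatorname{tr}\exp H)-h^\top Hh.$$
Then $\Phi\ge0$ and $\Phi(0)=3\log(n+1)$. If $\|B\|_{\rm op}\le1$ and $|\eta|\le1$, the Golden–Thompson inequality and $\exp(\eta B)\preceq I+\eta B+\eta^2I$ give
$$\Phi(H+\eta B)\le\Phi(H)-\eta\langle B,hh^\top-\Sigma(H)\rangle+3\eta^2. \tag{3}$$

Updating a model until it passes a family of tests is the method of regularity lemmas and multicalibration [11], [12]. A matrix version appears in [13].

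### C. Planted Null Vectors

Hiding a vector in the approximate kernel of a Gaussian matrix gives evidence of hardness for certification problems [14], [15] and for sparse regression [16], [17]. Random quadratic systems are studied in [18]. In these works, a main source of evidence is that low-degree polynomials cannot detect the planting. We follow that approach, with a planted model that couples a linear and a quadratic term.

## III. Recovery below the Threshold

### A. Model Forms

Let $N\ge3$ and let $g\in\mathbb R^N$ be a unit vector. Write $M\in\mathbb S^{N+1}$ as
$$M=\begin{pmatrix}\alpha&b^\top\\ b&C\end{pmatrix},\qquad \tau=\operatorname{tr}C,\qquad w=g^\top Cg.$$
A *model form* is
$$F(M)=K(\alpha,\tau)+2d_1\|b-\theta wg\|^2+d_2\|C-wgg^\top\|^2, \tag{4}$$
where $K$ is a positive semidefinite quadratic form on $\mathbb R^2$ and $d_1,d_2,\theta\ge0$. Define
$$\delta(F)=\max\{|F(M)-1|:\operatorname{rank}M\le2,\ \|M\|=1\},\qquad \delta_*=\inf_F\delta(F). \tag{5}$$

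Rotations of $\mathbb R^N$ that fix $g$ preserve $F$, and the range of $M$ has dimension at most two. Hence $\delta(F)$ depends on neither $N$ nor $g$. Outside Section IV, we take $M\in\mathbb S^4$, with basis $e_0,\dots,e_3$ and $g=e_1$.

By Tarski's quantifier elimination, $\delta_*$ is a computable algebraic number. Section V shows independently that $\delta_*<3/4$, which we use below.

### B. The Search

Assume $y\ne0$ and rescale so that $\|y\|=1$. Fix a small $\varepsilon>0$. A *state* is a pair $(u,H)\in\mathbb R^n\times\mathbb S^n$. It determines:

- the covariance $\Sigma=\Sigma(H)$ and a unit top eigenvector $f$ of $\Sigma$;
- the direction $e=u/\|u\|$, or a fixed unit vector if $u=0$;
- the residual $r=y-\mathcal A(uu^\top+\Sigma)$.

With $\xi\sim\mathcal N(0,\Sigma)$, the *linear tests* of the state are the following functions of $v$:
$$\begin{gathered}\langle e,v\rangle,\quad\langle f,v\rangle,\quad\langle Q(e,v),r\rangle,\\ \langle Q(e,v),Q(e,e)\rangle,\quad\langle Q(e,v),\mathcal A(\Sigma)\rangle,\quad\mathbb E\langle Q(e,\xi),Q(v,\xi)\rangle.\end{gathered} \tag{6}$$
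Its *quadratic tests* are
$$\|v\|^2,\quad\langle f,v\rangle^2,\quad\langle Q(v,v),r\rangle,\quad\|Q(e,v)\|^2,\quad\mathbb E\|Q(v,\xi)\|^2. \tag{7}$$
These are explicit. If $\mathcal A(M)_i=\langle A_i,M\rangle$ with $A_i$ symmetric, then $\mathbb E\langle Q(p,\xi),Q(q,\xi)\rangle=\sum_ip^\top A_i\Sigma A_iq$.

Discard the tests that vanish identically. Normalize the others as $\langle p,v\rangle$ with $\|p\|=1$, or $v^\top Bv$ with $B\in\mathbb S^n$ and $\|B\|_{\rm op}=1$. The *children* of the state are the pairs
$$(u\pm\varepsilon p,\ 0)\qquad\text{and}\qquad(u,\ H\pm\varepsilon B/6).$$
There are at most 22 of them.

**Algorithm 1** (target accuracy $\eta\in(0,1/2)$).

1. List all descendants of $(0,0)$ up to depth $T=\lceil(3\varepsilon^{-2}+1)(36\varepsilon^{-2}\log(n+1)+1)\rceil$.
2. From each listed $u$, take $\lceil\log_2(1/\eta)\rceil$ Gauss–Newton steps
$$u\leftarrow u+\arg\min_v\|y-Q(u,u)-2Q(u,v)\|.$$
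3. Among the resulting vectors and $0$, return the $\hat x$ that minimizes $\|y-Q(\hat x,\hat x)\|$.

### C. Analysis

Suppose for now that $\delta<3/4$ and $\|z\|\le\sqrt\varepsilon\le1/48$. Then (2) gives $1/2\le\|x\|^2\le3$.

Write $h=x-u$. Call a state *calibrated* if $\|h\|^2\le3$ and all its normalized tests satisfy
$$|\langle p,h\rangle|\le\varepsilon,\qquad|\langle B,hh^\top-\Sigma\rangle|\le\varepsilon.$$

**Lemma III.1.** *Some state listed in step 1 is calibrated.*

*Proof.* We follow one path from the root. If a linear test fails, one of its two children lowers $\|h\|^2$ by at least $\varepsilon^2$, and we move there. This happens at most $3\varepsilon^{-2}$ times.

Otherwise, suppose a quadratic test fails. By (3), one of its children lowers $\Phi$ by at least $\varepsilon^2/6-\varepsilon^2/12=\varepsilon^2/12$, and it leaves $h$ unchanged. Each run of such moves starts from $H=0$, so its length is at most $36\varepsilon^{-2}\log(n+1)$. The path therefore ends at a calibrated state within $T$ moves. ∎

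The next lemma connects the search to (5).

**Lemma III.2.** *If a calibrated state has $\|h\|>1/8$, then some model form has $\delta(F)\le\delta+O(\sqrt\varepsilon)$. The implied constant is absolute.*

*Proof.* Put $s=\|h\|$, $\hat h=h/s$, $\theta=\|u\|/s$ and $\mu=\mathcal A(\Sigma)/s^2$. The quantities $1/s$, $\theta$ and $\|\mu\|$ are bounded by absolute constants. Before normalization, the two tests involving $r$ have norm at most $\sqrt2\|r\|$, and all the others have norm $O(1)$.

We first bound the residual. By (1),
$$r=2\|u\|Q(e,h)+Q(h,h)-\mathcal A(\Sigma)+z.$$
Take the inner product with $r$ and apply the two tests involving $r$. This gives $\|r\|\le O(\varepsilon)+\|z\|$, and so
$$Q(\hat h,\hat h)=\mu-2\theta Q(e,\hat h)+O(\sqrt\varepsilon). \tag{8}$$

The first two tests in each of (6) and (7) give
$$|\langle e,h\rangle|\le\varepsilon,\qquad|\operatorname{tr}\Sigma-s^2|\le\varepsilon,\qquad\|\Sigma\|_{\rm op}\le\langle f,h\rangle^2+\varepsilon\le2\varepsilon.$$
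Let $\xi_2,\xi_3$ be independent $\mathcal N(0,\Sigma/s^2)$ vectors, and set $J=[e,\hat h,\xi_2,\xi_3]$. The last three bounds imply $\mathbb E\|J^\top J-I\|^2=O(\varepsilon)$.

Fix $M\in\mathbb S^4$ of rank at most two and norm one. Then $\mathbb E\|JMJ^\top\|^2=1+O(\sqrt\varepsilon)$. Since $JMJ^\top$ also has rank at most two, (2) gives
$$\big|\,\mathbb E\|\mathcal A(JMJ^\top)\|^2-1\,\big|\le\delta+O(\sqrt\varepsilon). \tag{9}$$

We compute this expectation by splitting $\mathcal A(JMJ^\top)$ into its Hermite components of degrees 0, 1 and 2, which are orthogonal in $L^2$:
$$\begin{aligned}
V_0&=\alpha Q(e,e)+2M_{01}Q(e,\hat h)+wQ(\hat h,\hat h)+(\tau-w)\mu,\\
V_1&=2\sum_{i\ge2}Q(M_{0i}e+M_{1i}\hat h,\ \xi_i),\\
V_2&=\sum_{i,j\ge2}M_{ij}\big(Q(\xi_i,\xi_j)-\mathbf 1_{i=j}\,\mu\big).
\end{aligned}$$
Let $F$ be the model form with the above $\theta$ and
$$K(\alpha,\tau)=\|\alpha Q(e,e)+\tau\mu\|^2,\quad d_1=2\mathbb E\|Q(e,\xi_2)\|^2,\quad d_2=2\mathbb E\|Q(\xi_2,\xi_3)\|^2.$$

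By (8),
$$V_0=\alpha Q(e,e)+\tau\mu+2(M_{01}-\theta w)Q(e,\hat h)+O(\sqrt\varepsilon).$$
The fourth and fifth linear tests show that $Q(e,\hat h)$ has inner product $O(\varepsilon)$ with $Q(e,e)$ and with $\mu$. The fourth quadratic test gives $\|Q(e,\hat h)\|^2=d_1/2+O(\varepsilon)$. Hence
$$\|V_0\|^2=K(\alpha,\tau)+2d_1(M_{01}-\theta w)^2+O(\sqrt\varepsilon).$$
The last linear test and the last quadratic test give
$$\mathbb E\|V_1\|^2=\sum_{i\ge2}\big(2d_1M_{0i}^2+2d_2M_{1i}^2\big)+O(\varepsilon).$$
The variance formula for Gaussian quadratic forms gives
$$\mathbb E\|V_2\|^2=d_2\sum_{i,j\ge2}M_{ij}^2.$$
These three expressions add up to $F(M)+O(\sqrt\varepsilon)$. As $F$ does not depend on $M$, (9) proves the lemma. ∎

We can now state the recovery guarantee.

**Theorem III.3.** *Suppose (2) holds with $\delta\le\delta_*-\gamma$, where $\gamma>0$. Run Algorithm 1 with $\varepsilon=c\gamma^2$, for a small absolute constant $c$. For every $x$ and $z$, its output satisfies*
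$$\|\hat x\hat x^\top-xx^\top\|=O\big(\|z\|/\gamma+\eta\|y\|\big).$$
*The running time is $n^{O(\gamma^{-8})}\operatorname{poly}(m)\log(1/\eta)$.*

*Proof.* By (2), the error is at most $2(\|y-Q(\hat x,\hat x)\|+\|z\|)$. If $y=0$, we return $0$. Otherwise rescale to $\|y\|=1$. If $\|z\|>\sqrt\varepsilon$, the candidate $0$ already gives the bound, so assume $\|z\|\le\sqrt\varepsilon$.

Lemma III.1 provides a calibrated state. For small $c$, Lemma III.2 and (5) force $\|h\|\le1/8$ at that state.

Whenever $\|h\|\le1/8$, we have $\|u\|\ge1/2$, and (2) gives $\|2Q(u,v)\|\ge\|u\|\|v\|/\sqrt2$. Also
$$y-Q(u,u)=2Q(u,h)+Q(h,h)+z.$$
The error after one Gauss–Newton step is therefore at most
$$4\|h\|^2+3\|z\|\le\tfrac12\|h\|+3\|z\|\le\tfrac18.$$
After step 2, this candidate is within $\eta+6\|z\|$ of $x$. Its residual is $O(\eta+\|z\|)$, and the residual of $\hat x$ is no larger.

Finally, the number of states is at most $22^{T+1}=n^{O(\gamma^{-8})}$. ∎

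The algorithm does not need to know the noise level. Its exponent is very large, so the theorem is a statement about tractability rather than a practical method.

## IV. Hardness above the Threshold

### A. Reduction from Planted Quadratic Equations

Fix $\lambda\ge0$ and a positive integer $L$, and put $k=LN$. Draw $g$ uniformly from the unit sphere of $\mathbb R^N$. For $i\le k$, draw independent standard Gaussians $a_i\in\mathbb R^N$ and $G_i\in\mathbb S^N$, the latter with respect to the Frobenius inner product. Set
$$B_i=G_i-\big(g^\top G_ig+\lambda\langle a_i,g\rangle\big)gg^\top. \tag{10}$$
Thus $g$ solves all the equations $g^\top B_ig+\lambda\langle a_i,g\rangle=0$.

**Assumption IV.1.** *For all fixed $\lambda$ and $L$, no randomized polynomial-time algorithm, given $(a_i,B_i)_{i\le k}$, finds a unit vector $\hat g$ with $|\langle\hat g,g\rangle|\ge1/2$ with probability at least $1/2$ for all large $N$.*

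**Theorem IV.2.** *Suppose Assumption IV.1 holds, and let $\delta\in(\delta_*,1)$. There is an $\eta_0>0$ such that no randomized polynomial-time algorithm achieves $\|\hat x\hat x^\top-xx^\top\|\le\eta_0\|x\|^2$ with probability $2/3$ on every noiseless instance satisfying (2).*

*Proof.* Choose a model form with $\delta(F)<\delta$. Evaluating it at $e_0e_2^\top+e_2e_0^\top$ and at $e_2e_2^\top-e_3e_3^\top$ shows that $d_1,d_2>0$. Put $\lambda=\theta\sqrt{2d_1/d_2}$.

Given an instance of (10), define $\mathcal A$ on $\mathbb S^{N+1}$ as follows. Its first two coordinates are $K^{1/2}(\alpha,\tau)^\top$, with $K$ viewed as a matrix. The other $k$ coordinates are
$$k^{-1/2}\Big(\sqrt{2d_1}\,\langle a_i,b\rangle+\sqrt{d_2}\,\langle B_i,C\rangle\Big).$$
By (10), these equal
$$k^{-1/2}\Big(\big\langle a_i,\sqrt{2d_1}\,(b-\theta wg)\big\rangle+\big\langle G_i,\sqrt{d_2}\,(C-wgg^\top)\big\rangle\Big). \tag{11}$$

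Condition on $g$. Then (11) consists of independent Gaussian measurements of a pair $(b',C')$, where $\operatorname{rank}C'\le3$ whenever $\operatorname{rank}M\le2$. Such pairs embed isometrically into the symmetric matrices of rank at most five.

By the Gaussian RIP of Section II-A, for any $\zeta>0$ and a large constant $L$, with probability $1-o(1)$ we have
$$(1-\zeta)F(M)\le\|\mathcal A(M)\|^2\le(1+\zeta)F(M)$$
for all $M$ of rank at most two. For small $\zeta$, this gives (2).

Now take $x=(\theta,g)$. At $M=xx^\top$, every coordinate in (11) vanishes, so
$$y=\big(K^{1/2}(\theta^2,1)^\top,\,0\big).$$
Both $\mathcal A$ and $y$ can thus be formed without knowing $g$.

Set $\eta_0=1/(4+4\theta^2)$. A successful output has its lower right block within $1/4$ of $gg^\top$. Normalizing the last $N$ coordinates of $\hat x$ then gives $|\langle\hat g,g\rangle|\ge1/2$. This happens with probability at least $2/3-o(1)$, contradicting the assumption. ∎

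### B. Evidence for the Assumption

We do not derive Assumption IV.1 from a worst-case hypothesis. The following bound adapts the calculation for the spiked Wishart model in [14].

**Proposition IV.3.** *Fix $\lambda$ and $L$. There is a $c>0$ with the following property. Let $\psi$ be a polynomial of degree at most $cN$ with mean zero and variance one on independent standard Gaussian $(a_i,B_i)_{i\le k}$. Then its mean under (10) is $o(1)$, uniformly in $\psi$.*

*Proof.* Given $g$, each pair $(a_i,B_i)$ is a centered Gaussian with covariance $I+\Delta_g$. The operator $\Delta_g$ is supported on the span of the orthonormal vectors $(g,0)$ and $(0,gg^\top)$, where its matrix is
$$\Delta=\begin{pmatrix}0&-\lambda\\-\lambda&\lambda^2-1\end{pmatrix}.$$
Let $g'$ be an independent copy of $g$. The largest squared mean attainable at degree $D$ is
$$\sum_{1\le j\le D/2}\mathbb E_{g,g'}\,[t^j]\det(I-t\Delta_g\Delta_{g'})^{-k/2}, \tag{12}$$
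where $[t^j]$ extracts a Taylor coefficient.

To see this, note that for small covariance perturbations, Gaussian integration gives $\det(I-\Delta_g\Delta_{g'})^{-k/2}$ as the inner product of the two likelihood ratios. Hermite moments of odd degree vanish, and those of degree $2j$ are homogeneous polynomials of degree $j$ in the perturbation. The identity in each degree is thus polynomial, so it holds for our $\Delta$ as well.

Let $\rho=\langle g,g'\rangle$ and $R=\operatorname{diag}(\rho,\rho^2)$. The nonzero eigenvalues of $\Delta_g\Delta_{g'}$ are those of $(\Delta R)^2$. The matrix $\Delta R$ has trace $(\lambda^2-1)\rho^2$ and determinant $-\lambda^2\rho^3$. Hence both eigenvalues of $(\Delta R)^2$ have modulus at most $c_1|\rho|^3$, where $c_1$ depends only on $\lambda$.

Using $\mathbb E|\rho|^\ell\le(\ell/N)^{\ell/2}$, the $j$th term of (12), for $j\le k$, is at most
$$\binom{k+j-1}{j}c_1^j\Big(\frac{3j}{N}\Big)^{3j/2}\le\big(c_2\sqrt{j/N}\big)^j,$$
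where $c_2$ depends on $\lambda$ and $L$. For small $c$, this is at most $2^{-j}$ throughout the sum. It also tends to zero for each fixed $j$, so the sum tends to zero. ∎

### C. Extension to Higher Orders

Fix an integer $t\ge2$. Define $\delta_*^{(t)}$ as in (5), using matrices of rank at most $t$ in $\mathbb S^{t+2}$.

**Proposition IV.4.** *If (2) is imposed at rank $t$, then Theorems III.3 and IV.2 hold with threshold $\delta_*^{(t)}$ and with constants depending on $t$.*

*Proof.* The model form $\|M\|^2-w^2+(\operatorname{tr}M)^2$ is positive definite. Rescaling it shows that $\delta_*^{(t)}<1$. This replaces the bound $3/4$, which was used only to fix numerical constants such as $3$, $1/8$ and $1/48$.

In Lemma III.2, use $t$ Gaussian columns instead of two. The Hermite calculation is unchanged. In Theorem IV.2, apply the Gaussian RIP at rank $t+3$. ∎

## V. Value of the Threshold

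Positive multiples of model forms are model forms. Hence $\delta_*=(\kappa_*-1)/(\kappa_*+1)$, where $\kappa_*$ is the infimum of those $\kappa$ for which some model form satisfies
$$\|M\|^2\le F(M)\le\kappa\|M\|^2\quad\text{whenever }\operatorname{rank}M\le2. \tag{13}$$
Throughout this section, $a=\theta^2$.

### A. Lower Bound

**Proposition V.1.** *We have $\kappa_*\ge6.8$, that is, $\delta_*\ge29/39>0.7435$.*

*Proof.* Assume (13). The matrix $e_0e_2^\top+e_2e_0^\top$ gives $1\le d_1\le\kappa$. The matrices $e_2e_2^\top+e_3e_3^\top$ and $\frac12(e_0-e_1)(e_0-e_1)^\top+e_2e_2^\top$ give
$$K(0,2)+2d_2\le2\kappa, \tag{14}$$
$$K(\tfrac12,\tfrac32)+\tfrac12d_1(1+\theta)^2+d_2\le2\kappa. \tag{15}$$

Given real $\alpha,\tau,\sigma$, put $w=\tau+\sigma$ and $\zeta=aw-\alpha$. If $\sigma\zeta\ge0$, the matrix
$$w(\theta e_0+e_1)(\theta e_0+e_1)^\top-\Big(\zeta e_0e_0^\top+\sqrt{\sigma\zeta}\,(e_0e_2^\top+e_2e_0^\top)+\sigma e_2e_2^\top\Big)$$
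has rank at most two. For it, the lower bound in (13) reads
$$K(\alpha,\tau)+2(d_1-1)\sigma\zeta+d_2\sigma^2\ge\alpha^2+\sigma^2+(1+2a)(\tau+\sigma)^2. \tag{16}$$

*Case 1: $\theta\le0.65$.* The S-lemma [19] states that a quadratic form that is nonnegative wherever an indefinite form is nonnegative dominates a nonnegative multiple of that form. Therefore (16) holds in expectation for any random $(\alpha,\tau,\sigma)$ with $\mathbb E[\sigma\zeta]\ge0$.

We use the second-moment matrix
$$\begin{pmatrix}a/2&3a/2&ap\\3a/2&2+a/2&q\\ap&q&1\end{pmatrix},$$
for which $\mathbb E[\sigma\zeta]=a(q+1-p)$. Since $a<1/2$, a Schur complement shows that this matrix is positive semidefinite when
$$D:=2-q^2-a(4+4p^2-6pq+ap^2)\ge0.$$

Suppose also that $0\le q+1-p\le(1+\theta)^2/2$. Add (14) and (15) with weights $(1-2a)/2$ and $2a$. The terms in $K$ and $d_2$ are then exactly those in the expectation of (16). Using $d_1\ge1$, we obtain
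$$(1+2a)\kappa\ge a(1+\theta)^2+1+\tfrac a2+(1+2a)\big(3+\tfrac a2+2q\big).$$
Equivalently,
$$\kappa\ge4+2q+\frac{2\theta^3(1+\theta)}{1+2\theta^2}. \tag{17}$$

Choose $p$ and $q$ as follows.

| Range of $\theta$ | $q$ | $p$ |
|---|---|---|
| $[0,\ 0.5]$ | $1.4-\theta^3$ | $1.9-\theta-\theta^2/2$ |
| $[0.5,\ 0.6]$ | $1.275$ | $1.15$ |
| $[0.6,\ 0.65]$ | $1.2$ | $0.92$ |

In each row, $0\le q+1-p\le(1+\theta)^2/2$. The last term of (17) is increasing in $\theta$, and is at least $2\theta^3$ when $\theta\le0.5$. So the right side of (17) is at least $6.8$ in each row.

It remains to check that $D\ge0$. In the last two rows, $D$ decreases in $a$, and at the right endpoints it exceeds $0.02$ and $0.08$ respectively. In the first row,
$$D=0.04-2.48\theta^2+\theta^3\pi(\theta)+2\theta^7-\theta^8/4,$$
where $\pi(\theta)=9.6-4.21\theta-11.6\theta^2+4.9\theta^3$. The last two terms of $D$ have a nonnegative sum.

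- On $[0,0.28]$, we have $\pi\ge7.6$, so $D\ge0.04-\frac{4(2.48)^3}{27(7.6)^2}>0$.
- On $[0.28,0.5]$, convexity gives $0.04/\theta^2\ge0.75-1.25\theta$. The function $0.75-1.25\theta+\theta\pi(\theta)$ is concave there and exceeds $2.53$ at both endpoints. Hence $D/\theta^2>0$.

*Case 2: $0.65\le\theta\le0.8$.* Take $(\alpha,\tau,\sigma)=(\frac12,\frac32,1)$ in (16), so that $2\sigma\zeta=5a-1\ge0$. Combining this with (15) and $0\le d_1\le\kappa$ gives
$$\kappa\cdot\max\{2,\ 0.5-\theta+4.5\theta^2\}\ge6.5+17.5\theta^2.$$
On this interval, $6.5+17.5\theta^2>13.6$ and $3.1+6.8\theta-13.1\theta^2>0$. These two inequalities give $\kappa\ge6.8$.

*Case 3: $\theta\ge0.8$.* The form $F$ takes the same value on $e_1e_1^\top+\beta(e_0e_1^\top+e_1e_0^\top)$ for $\beta=-1/4$ and for $\beta=2\theta+1/4$. Comparing the two norms gives
$$\kappa\ge\frac{1+2(1.85)^2}{1+2(0.25)^2}>6.9.\qquad∎$$

### B. Upper Bound

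At $\theta=0$, we may take $q=\sqrt2$ in (17), which gives $\kappa\ge4+2\sqrt2$. The next result shows that a small positive $\theta$ does strictly better. In the resulting hard instances, the solver knows a direction $e_0$ that is correlated with $x$.

**Proposition V.2.** *We have $\kappa_*<4+2\sqrt2$, that is, $\delta_*<(7+4\sqrt2)/17<0.7446$.*

*Proof.* Write $T=\operatorname{tr}M=\alpha+\tau$, and take
$$d_1=1+\tfrac32a,\qquad d_2=1,\qquad K=\alpha^2+\tfrac12T^2+a(3\alpha^2-1.6\,\alpha T).$$
For small $\theta$, the form $K$ is positive definite. Expanding (4) gives
$$F(M)=\|M\|^2+\tfrac12T^2+R+a\big(3\|Me_0-\theta we_1\|^2-1.6\,\alpha T\big), \tag{18}$$
where $R=-w^2-4\theta M_{01}w+2aw^2$.

Let $\mu_0=1-1/\sqrt2$. We show that for small $\theta>0$, every nonzero $M$ of rank at most two satisfies
$$\mu_0\|M\|^2<F(M)\le2\|M\|^2.$$
Compactness then gives $\kappa_*<2/\mu_0=4+2\sqrt2$.

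For each inequality, suppose there are counterexamples along a sequence $\theta\to0$. After scaling and a change of sign, write $M=v_1v_1^\top+\nu v_2v_2^\top$, with $v_1,v_2$ orthonormal and $|\nu|\le1$.

*Upper inequality.* By (18),
$$2\|M\|^2-F(M)=\tfrac12(1-\nu)^2+w^2+O(\theta).$$
So $\nu\to1$ and $w\to0$. Eventually $M\succeq0$, and then $M_{01}^2\le\alpha w$ and $\|Me_0\|^2\le\alpha$. In particular,
$$|\theta M_{01}w|\le\sqrt{a\alpha}\,w^{3/2}=o(a\alpha+w^2).$$
Since $T\to2$, (18) now gives
$$2\|M\|^2-F(M)\ge w^2+0.2\,a\alpha-o(a\alpha+w^2)\ge0,$$
a contradiction.

*Lower inequality.* Set
$$x_\theta=\frac{\theta e_0+e_1}{\sqrt{1+a}},\qquad x'=\frac{e_0-\theta e_1}{\sqrt{1+a}},\qquad\omega=x_\theta^\top Mx_\theta,\qquad\alpha'=x'^\top Mx'.$$
We have $R=-(w+2\theta M_{01})^2+2a(w^2+2M_{01}^2)$ and $w+2\theta M_{01}=(1+a)\omega-a\alpha$. Rotation invariance of the Frobenius norm gives $w^2+2M_{01}^2\ge\omega^2+\alpha'^2-\alpha^2$. Thus
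$$R\ge-(1+a^2)\omega^2+2a(1+a)\omega\alpha-a^2\alpha^2+2a(\alpha'^2-\alpha^2). \tag{19}$$
With $\sigma=\sqrt2-1$, we also have the identity
$$\tfrac1{\sqrt2}\|M\|^2+\tfrac12T^2-\omega^2=\tfrac{1+\sqrt2}{2}(\nu+\sigma)^2+1-\omega^2. \tag{20}$$

By (18) and (19), the quantity (20) tends to zero along the counterexamples. Hence $\nu\to-\sigma$ and $\omega\to1$.

Put $\varphi^2=1-\langle v_1,x_\theta\rangle^2$, $t=\langle v_2,e_0\rangle^2$ and $E=a^2+at+\varphi^2$. Eventually $0\le\omega\le1-\varphi^2$, so (20) is at least $\varphi^2$.

Choose the sign of $v_1$ so that $v_1=x_\theta+O(\varphi)$. Then $\langle v_1,e_0\rangle=\theta+o(\theta)+O(\varphi)$ and $\langle v_2,x_\theta\rangle=O(\varphi)$. It follows that
$$a\alpha=a(a-\sigma t)+o(E),\qquad a(|\alpha|+|\alpha'|)=O(E),\qquad\alpha'-\alpha=o(1).$$
So the last two terms of (19) are $o(E)$. Moreover,
$$Me_0-\theta we_1=\nu\langle v_2,e_0\rangle v_2+o(\theta)+O(\varphi),$$
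which gives $a\|Me_0-\theta we_1\|^2=\sigma^2at+o(E)$.

Substituting these estimates into (18), with $T\to1-\sigma$, yields
$$F(M)-\mu_0\|M\|^2\ge\varphi^2+\big(1-1.6(1-\sigma)\big)a^2+\sigma\big(3\sigma+1.6(1-\sigma)-2\big)at-o(E).$$
The coefficients of $a^2$ and $at$ both exceed $0.06$. The right side is eventually positive, which is again a contradiction. ∎

## VI. Conclusion

We have shown that rank-one matrix sensing is solvable in polynomial time for every fixed RIP constant below $\delta_*\approx0.744$, including a range in which nuclear norm minimization fails. Under Assumption IV.1, no larger constant is possible. The threshold is the value of a six-parameter problem, because any failure of the calibration search yields a rotation-invariant planted model.

Several questions remain. We have not found a closed form for $\delta_*$, and we do not treat the boundary case $\delta=\delta_*$. It would be valuable to base the lower bound on a worst-case hypothesis, to reduce the exponent in the running time, and to determine the thresholds for rectangular matrices and for signals of higher rank.
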